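# Projection Inference with One Degree of Freedom for Set-Identified SVARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting a Wald ellipsoid gives valid inference in set-identified Structural Vector Autoregressions however irregular the bounds of the identified set are, but the radius grows with the number of reduced-form parameters. The normal critical value is known to suffice for differentiable bounds. We show that, on average over the reduced-form parameters, it suffices for *every measurable bound*. In a Gaussian experiment of any dimension, projection with radius $r$ covers an arbitrary upper bound with probability at least $\Phi(r-L/2)$, where $L$ is the Lipschitz constant of the log prior in standard-error units. This inequality is sharp. We then show that frequentist coverage fails on a set of prior mass at most $\exp\{-(2+o(1))r^2\}$, and that the constant 2 is sharp. In estimated VARs, the Bonferroni radius gives simultaneous bands with asymptotic average coverage and expected robust Bayesian credibility of at least $1-\alpha$, uniformly over identifying restrictions and horizons.

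## 1. Introduction

Sign and zero restrictions in a Structural Vector Autoregression (SVAR) usually confine an impulse response to a set. The bounds of this set are functions of the $d$ reduced-form parameters. They solve non-convex programs, and they can have kinks and jumps.

Gafarov, Meier and Montiel Olea (2025) [henceforth, GMM] report the extreme values of these bounds over a Wald ellipsoid with squared radius $\chi^2_{d,1-\alpha}$. Their projection region has frequentist coverage and robust Bayesian credibility with no assumption on the bounds. It is also very conservative. When they calibrate the radius by posterior simulation, the nominal level of the ellipsoid in their application falls from 68% to about 0.0002%.

For differentiable bounds, one degree of freedom is enough. This paper asks what the other $d-1$ degrees of freedom are needed for.

Our main result shows that they are not needed to accommodate irregular bounds. Under a prior that varies slowly relative to the sampling error, projection with one degree of freedom has at least nominal average coverage for every measurable function. In the limit of a flat prior, *linear functions are the least favorable case*. We find the exact correction for priors that are not flat. We also find the exact exponential rate at which a larger radius shrinks the set of parameters where frequentist coverage fails.

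These guarantees hold on average, or outside a set of small prior mass. They are not uniform in the parameter, and no fixed radius below that of GMM is uniformly valid for all bounds.

Section 2 gives an overview. Section 3 presents the model and the main inequality. Section 4 studies frequentist coverage and accuracy. Section 5 treats estimated VARs, Section 6 discusses implementation, and Section 7 concludes. The two longer proofs are in the appendices.

## 2. Overview and Related Literature

### 2.1. Overview

Let $\mu\in\mathbb R^d$ be the reduced-form parameter and let $\hat\mu\sim N(\mu,V)$ be its estimator. Write $\|x\|_V=(x'V^{-1}x)^{1/2}$. For a function $v$, define

$$M_rv(x)\equiv\sup\{v(m):\|m-x\|_V\le r\}.$$

If $v$ is the upper bound of an identified set, $M_rv(\hat\mu)$ is the upper end of the projection interval with radius $r$. Let $\Phi$ and $\phi$ be the standard normal c.d.f. and density, and let $z_u=\Phi^{-1}(u)$.

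**Average coverage.** Draw $\mu$ from a density whose logarithm is $L$-Lipschitz for $\|\cdot\|_V$. We show that, for every $d$ and every measurable $v$,

$$P\big(v(\mu)\le M_rv(\hat\mu)\big)\ \ge\ \Phi(r-L/2).\tag{2.1}$$

The smallest radius that gives level $1-\alpha\ge1/2$ in all such problems is exactly $z_{1-\alpha}+L/2$. With $T$ observations and a fixed prior of this kind, $L=O(T^{-1/2})$.

**Why no smoothness is needed.** Imagine the estimator $W$ from a sample twice as long. Given $W$, and under a flat prior, $\mu$ and $\hat\mu$ are independent draws from the same Gaussian distribution. The rank of $v(\mu)$ in that distribution is uniform, whatever $v$ is. The Gaussian isoperimetric inequality says that maximizing over a ball raises ranks least when $v$ is linear.

**Frequentist coverage.** For large radii, coverage holds outside a set of prior mass $\epsilon$ once $r$ is about $\sqrt{\tfrac12\log(1/\epsilon)}$, and no smaller constant works. On this scale, a radius of order $\sqrt d$ protects against sets whose mass is exponentially small in $d$.

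**Accuracy.** Exchanging $\mu$ and $\hat\mu$ in (2.1) bounds how far projection overshoots. As $L\to0$, this bound matches the Neyman–Pearson limit that constrains every uniformly valid procedure.

### 2.2. Related Literature

a) Projection goes back to Scheffé (1953) and Dufour (1990). Bugni, Canay and Shi (2017), Granziera, Moon and Schorfheide (2018), Kaido, Molinari and Stoye (2019), and Cox, Shi and Shimizu (2025) obtain uniform coverage, which is a stronger guarantee than ours. They use the structure of smooth or linear moment inequalities and compute problem-specific critical values. Our radius is explicit and uses no structure.

b) Gafarov, Meier and Montiel Olea (2018) justify the normal critical value through differentiability results for one restricted shock. Chen, Christensen and Tamer (2018, Procedure 3) justify a $\chi^2_1$ cutoff under conditions on the local form of the profile likelihood. Gupta (2019) obtains dimension-free Bayesian radii for concave functions. Batlle et al. (2023) show that a $\chi^2_1$ cutoff can fail to be uniformly valid even for a linear function under sign constraints. To our knowledge, (2.1) is the first guarantee for this cutoff that assumes nothing about the function.

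c) Giacomini and Kitagawa (2021) and GMM obtain robust credibility conditional on the data by evaluating the bounds at many posterior draws. We obtain it in expectation, with no draws, and we bound the radius that such a calibration returns. Averaging coverage over a smooth prior is the "very weak" criterion of Woodroofe (1986). For smooth boundaries, our term $L/2$ corresponds to the curvature correction in Efron and Tibshirani (1998).

d) The proofs use the inequalities of Borell (1975), Sudakov and Tsirelson (1978), and Talagrand (1996). Creating exchangeability through an intermediate point is an idea of Besag and Clifford (1989). Inequality (3.3) below is a variant of a result of Gopi, Lee and Liu (2022). Summing transport costs along the heat flow, as in Appendix A, follows Otto and Villani (2000).

## 3. Basic Model, Main Assumptions, and Average Coverage

### 3.1. Model

Consider the $n$-dimensional SVAR

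$$Y_t=A_1Y_{t-1}+\dots+A_pY_{t-p}+B\varepsilon_t,$$

where the $\varepsilon_t$ are i.i.d. with mean zero and identity covariance. Put $A=(A_1,\dots,A_p)$, $\Sigma=BB'$ and $\mu=(\mathrm{vec}(A)',\mathrm{vech}(\Sigma)')'\in\mathbb R^d$. Let $C_k(A)$ be the coefficient of $z^k$ in the inverse of $A(z)=I_n-\sum_jA_jz^j$.

The parameters of interest are $H$ responses $\lambda_h=e_{i_h}'C_{k_h}(A)Be_{j_h}$. Any other Borel functions of $(A,B)$, such as cumulative responses, would do equally well. Given restrictions $B\in\mathcal R(\mu)$, the identified set is

$$\mathcal I(\mu)=\{(\lambda_1,\dots,\lambda_H):BB'=\Sigma,\ B\in\mathcal R(\mu)\}.$$

Let $\underline v_h(\mu)$ and $\overline v_h(\mu)$ be the infimum and supremum of its $h$-th coordinate, with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. The projection region is

$$CS(r)=\prod_{h=1}^H\Big[-M_r(-\underline v_h)(\hat\mu),\ M_r\overline v_h(\hat\mu)\Big].\tag{3.1}$$

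We assume only that $\mathcal R$ has a Borel graph. The bounds and their extrema over ellipsoids are then universally measurable. Below, a *function* is any Lebesgue measurable map $v:\mathbb R^d\to[-\infty,\infty]$.

### 3.2. Assumptions

Sections 3 and 4 give exact results in the Gaussian experiment that approximates the VAR, with $V=\Omega/T$. Section 5 removes the approximation.

**Assumption 3.1.** $\hat\mu\mid\mu\sim N(\mu,V)$, where $V$ is known and positive definite.

**Assumption 3.2.** $\mu$ has a positive density $\pi$ with $|\log\pi(a)-\log\pi(b)|\le L\|a-b\|_V$ for all $a,b$.

We write $P_\mu$ for probability given $\mu$, and $P$ for the joint law of $(\mu,\hat\mu)$.

A frequentist can read $\pi$ as a weight function. For any center $\mu_0$, the weight $\pi(\mu)\propto\exp(-L\|\mu-\mu_0\|_V)$ has a spread of $\sqrt{d+1}/L$ standard errors in each direction. Our results hold for every such local average. Dimension matters only through this relation between $L$ and the spread.

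### 3.3. Main result

For a set $S$, let $S^r=\{x:\|x-m\|_V\le r\text{ for some }m\in S\}$. The Gaussian isoperimetric inequality states that, for $\gamma=N(w,\sigma^2V)$, measurable $S$ and $r\ge0$,

$$\Phi^{-1}\big(\gamma(S^r)\big)\ge\Phi^{-1}\big(\gamma(S)\big)+r/\sigma.\tag{3.2}$$

**Lemma 3.1.** *Let $\gamma=N(w,V/2)$. Let $\nu$ be the probability measure with $d\nu\propto e^fd\gamma$, where $f$ is $L$-Lipschitz for $\|\cdot\|_V$ and $L\ge0$. Let $X$ and $X'$ be independent, with laws $\nu$ and $\gamma$ in either order. Then, for every function $v$ and $r\ge0$,*

$$P\big(v(X)\le M_rv(X')\big)\ge\Phi(r-L/2).$$

*Proof.* Put $K=L/\sqrt2$. We first show that, for every measurable $S$,

$$\Phi^{-1}(\gamma(S))-K\ \le\ \Phi^{-1}(\nu(S))\ \le\ \Phi^{-1}(\gamma(S))+K.\tag{3.3}$$

The cases $\gamma(S)\in\{0,1\}$ are trivial, so write $\gamma(S)=\Phi(-a)$. Let $g(s)$ be the $\Phi(s)$-quantile of $f$ under $\gamma$. Applying (3.2) to $\{f\le g(s)\}$ shows that the nondecreasing function $g$ is $K$-Lipschitz.

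Among sets of a given $\gamma$-measure, the integral of $e^f$ is largest where $f$ is largest. Hence

$$\frac{\nu(S)}{1-\nu(S)}\le\frac{\int_a^\infty e^{g(s)-g(a)}\phi(s)\,ds}{\int_{-\infty}^ae^{g(s)-g(a)}\phi(s)\,ds}\le\frac{\int_a^\infty e^{K(s-a)}\phi(s)\,ds}{\int_{-\infty}^ae^{K(s-a)}\phi(s)\,ds}=\frac{\Phi(K-a)}{1-\Phi(K-a)}.$$

This is the upper bound in (3.3). The lower bound follows by taking complements.

Now let $S(x)=\{m:v(m)\ge v(x)\}$, and let $u(x)$ be the probability of $S(x)$ under the law of $X$. Then $u(X)$ is a p-value, so $P(u(X)\le t)\le t$ for all $t\in[0,1]$. Thus $\Phi^{-1}(u(X))$ is stochastically at least as large as a standard normal variable $N$.

If $X\sim\nu$, apply (3.3) to $S(X)$ and then (3.2). If $X\sim\gamma$, apply (3.2) and then (3.3) to $S(X)^r$. In both cases

$$P\big(X'\in S(X)^r\mid X\big)\ge\Phi\big(\Phi^{-1}(u(X))+\sqrt2r-K\big).$$

The event on the left implies $v(X)\le M_rv(X')$. The expectation of the right side is at least $E\,\Phi(N+\sqrt2r-K)=\Phi(r-L/2)$. ∎

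**Theorem 3.1 (Average Coverage of Projection).** *Suppose Assumptions 3.1 and 3.2 hold, and let $r\ge0$.*

*a) For every function $v$,*
$$P\big(v(\mu)\le M_rv(\hat\mu)\big)\ge\Phi(r-L/2).$$
*The same bound holds with $\mu$ and $\hat\mu$ interchanged.*

*b) For all restrictions and all collections of $H$ responses,*
$$P\big(\mathcal I(\mu)\subseteq CS(r)\big)\ge1-2H\,\Phi(L/2-r).$$

*c) For each $L>0$ and $r\ge0$, the infimum of the probability in a) over $d$, $\pi$ and $v$ equals $\Phi(r-L/2)$.*

*Proof.* a) Write $W=\mu+Z_1$ and $\hat\mu=W+Z_2$, where $Z_1,Z_2\sim N(0,V/2)$ and $\mu,Z_1,Z_2$ are independent. Given $W=w$, the vectors $\mu$ and $\hat\mu$ are independent. The law of $\hat\mu$ is $\gamma=N(w,V/2)$, and the law of $\mu$ is proportional to $\pi\,d\gamma$. Apply Lemma 3.1 with $f=\log\pi$ and integrate over $w$.

b) Apply a) to the $2H$ functions $\overline v_h$ and $-\underline v_h$, and add the error probabilities.

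c) Let $Z\sim N(0,I_d)$ be independent of a random vector $x$. Suppose $\|x\|/d\to1/a$ in probability as $d\to\infty$, where $a>0$. Since $\|Z\|^2/d\to1$,

$$\|x+Z\|-\|x\|=\frac{2x'Z+\|Z\|^2}{\|x+Z\|+\|x\|}\ \overset d\to\ N(a/2,1).\tag{3.4}$$

Take $V=I_d$, $\pi(\mu)\propto e^{-L\|\mu\|}$ and $v(\mu)=-\|\mu\|$. Then $\|\mu\|$ is Gamma with shape $d$ and rate $L$, so (3.4) applies with $a=L$. Coverage occurs exactly when $\|\hat\mu\|-\|\mu\|\le r$. Its probability tends to $\Phi(r-L/2)$. ∎

Here and below, sharpness refers to the class of all functions. This matches the general restrictions that GMM allow, such as $B_{11}\le v(\mu)$. A particular set of sign restrictions may need a smaller radius.

**A Wilks inequality.** Let $g$ be any continuous real function. The likelihood ratio statistic for its true value is $LR=\min\{\|m-\hat\mu\|_V^2:g(m)=g(\mu)\}$. Part a), applied to $\pm g$, and the intermediate value theorem give

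$$P(LR>r^2)\le2\Phi(L/2-r).$$

As $L\to0$, the right side becomes the $\chi^2_1$ tail.

### 3.4. Robust Bayesian credibility

The robust credibility of $CS(r)$ is the smallest posterior probability that it contains $(\lambda_1,\dots,\lambda_H)$, over all priors for $B$ given $\mu$. It is at least the posterior probability that $\mathcal I(\mu)\subseteq CS(r)$. By Theorem 3.1 b), the radius

$$r=z_{1-\alpha/(2H)}+L/2$$

therefore gives expected robust credibility of at least $1-\alpha$. If the identified set is non-empty only with prior probability $q$, and the prior is conditioned on that event, replace $\alpha$ by $q\alpha$ in the radius.

There are two consequences for credibility conditional on the data. First, let $r^*$ be the infimum of the radii at which $\mathcal I(\mu)\subseteq CS(r)$ has posterior probability at least $1-\alpha$. This is the calibrated radius of GMM. Markov's inequality gives

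$$P(r^*>r)\le2H\,\Phi(L/2-r)/\alpha.$$

For given $L$ and $\alpha$, the calibrated radius is thus $O_p(\sqrt{\log 2H})$, whatever the dimension and the restrictions.

Second, suppose a posterior is Gaussian with covariance $V$. Center the ellipsoid at a single posterior draw and use the radius $\sqrt2\,z_{1-\alpha/(2H)}$. Lemma 3.1 with $L=0$ shows that this randomized region contains $\mathcal I(\mu)$ with posterior probability at least $1-\alpha$, averaged over the draw, for every data set.

## 4. Frequentist Coverage and Accuracy

### 4.1. The set where coverage fails

If $v(m)=-\|m-\mu_0\|_V$, coverage at $\mu_0$ equals $P(\chi^2_d\le r^2)$. Coverage at every point, for every function, therefore requires the radius of GMM. With a smaller radius there can be an exceptional set

$$\mathcal B_r(v)\equiv\big\{\mu:P_\mu\big(v(\mu)\le M_rv(\hat\mu)\big)<1-\alpha\big\}.$$

Theorem 3.1 and Markov's inequality give the explicit bound $\pi(\mathcal B_r(v))\le\Phi(L/2-r)/\alpha$, whose exponent is $r^2/2$. The true exponent is four times as large.

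**Theorem 4.1 (Size of the Exceptional Set).** *Let Assumption 3.1 hold and fix $\alpha\in(0,1)$.*

*a) For every $\theta>0$ there is a constant $C$, depending only on $\alpha$ and $\theta$, with the following property. Under Assumption 3.2, $\pi(\mathcal B_r(v))\le\epsilon$ for every function $v$ and $\epsilon\in(0,1)$ whenever*

$$r\ge(1+\theta)\Big(\sqrt{\tfrac12\log(1/\epsilon)}+L/2\Big)+C.$$

*b) There is a constant $b$, depending only on $\alpha$, with the following property. For every $r\ge0$, all sufficiently large $d$ and every prior $\pi$, some Lipschitz function $v$ has*

$$\pi(\mathcal B_r(v))\ge\tfrac14\exp(-2r^2-2br-b).$$

*Proof.* See Appendix A. ∎

For fixed $L$, the supremum of $\pi(\mathcal B_r(v))$ over dimensions, priors and functions is therefore $\exp\{-(2+o(1))r^2\}$ as $r\to\infty$. For the band (3.1), apply part a) with $\alpha/(2H)$ and $\epsilon/(2H)$.

### 4.2. Accuracy

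A natural benchmark for an upper confidence limit is $M_\delta v(\mu)$, the largest value of the bound within $\delta$ standard errors of the truth.

**Theorem 4.2 (Accuracy of Projection).** *Let Assumptions 3.1 and 3.2 hold. Let $v$ be any function and let $\delta\ge r\ge0$.*

*a) $P\big(M_rv(\hat\mu)>M_\delta v(\mu)\big)\le\Phi(r+L/2-\delta)$.*

*b) If a statistic $\hat U$ satisfies $P_m(v(m)\le\hat U)\ge1-\alpha$ for all $m$, then $P_\mu\big(\hat U\ge M_\delta v(\mu)\big)\ge\Phi(z_{1-\alpha}-\delta)$ for all $\mu$.*

*Proof.* For a), apply the interchanged form of Theorem 3.1 a) to the function $M_rv$ with radius $\delta-r$. Then use $M_{\delta-r}M_rv=M_\delta v$.

Part b) is the usual two-point argument. If $\|m-\mu\|_V\le\delta$, the Neyman–Pearson lemma gives $P_\mu(\hat U\ge v(m))\ge\Phi(z_{1-\alpha}-\delta)$. Take a sequence of such $m$ along which $v(m)$ is nondecreasing and tends to $M_\delta v(\mu)$. ∎

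With $r=z_{1-\alpha}+L/2$, projection exceeds the benchmark with average probability at most $\Phi(z_{1-\alpha}+L-\delta)$. Every uniformly valid limit reaches the benchmark with probability at least $\Phi(z_{1-\alpha}-\delta)$, even if it is designed for this particular $v$. The two bounds coincide as $L\to0$.

### 4.3. Why the region must be a band

Theorem 3.1 uses the order of the real line. It has no analogue for the joint image of the ellipsoid, even with two smooth parameters.

**Proposition 4.1.** *Under Assumption 3.1, for every prior density, $r\ge0$ and $\epsilon>0$, there is a smooth $g:\mathbb R^d\to\mathbb R^2$ with*

$$P\big(g(\mu)\in\{g(m):\|m-\hat\mu\|_V\le r\}\big)\le P\big(\chi^2_d\le(r+\epsilon)^2\big)+\epsilon.$$

*Proof.* Take finitely many disjoint open cubes of $\|\cdot\|_V$-diameter below $\epsilon$ and total prior mass at least $1-\epsilon$. Let $\psi_i\ge0$ be smooth and positive exactly on cube $i$. Put $g=\sum_i\psi_iu_i$, where the $u_i\in\mathbb R^2$ are distinct unit vectors.

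If $\mu$ lies in cube $i$, so does every $m$ with $g(m)=g(\mu)$. Coverage then requires $\|\hat\mu-\mu\|_V\le r+\epsilon$. ∎

Maps with many small fibers of this kind appear in Alpert and Guth (2015).

## 5. Estimated Vector Autoregressions

Let $\hat\mu_T$ be the least squares estimator and let $\hat\Omega_T$ estimate its asymptotic variance. Let $CS_T$ be the region (3.1) with $V=\hat\Omega_T/T$ and

$$r=\min\Big\{z_{1-\alpha/(2H)},\ \big(\chi^2_{d,1-\alpha}\big)^{1/2}\Big\}.\tag{5.1}$$

We consider two settings. The first allows any prior density.

**Assumption 5.1 (Fixed dimension).** The laws $P_\mu$ are measurably indexed by an open set $\mathcal M\subseteq\mathbb R^d$. Under each of them, $\sqrt T(\hat\mu_T-\mu)\overset d\to N(0,\Omega(\mu))$ and $\hat\Omega_T\overset p\to\Omega(\mu)$, where $\Omega(\cdot)$ is continuous and positive definite. The prior $\pi_T=\pi$ has a Lebesgue density on $\mathcal M$.

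For the second setting, fix $\kappa>1$. Let $\mathcal M_\kappa$ be the set of $\mu$ with $\kappa^{-1}I_n\preceq\Sigma\preceq\kappa I_n$ and with $\|A(z)\|\le\kappa$ and $\|A(z)^{-1}\|\le\kappa$ for all $|z|\le1$. Unsubscripted matrix norms are operator norms.

Put $X_t=(Y_{t-1}',\dots,Y_{t-p}')'$ and $\Gamma=E[X_tX_t']$. In a Gaussian VAR,

$$\Omega(\mu)=\mathrm{diag}\big(\Gamma^{-1}\otimes\Sigma,\ 2D^+(\Sigma\otimes\Sigma)D^{+\prime}\big),$$

where $D^+$ is the Moore–Penrose inverse of the duplication matrix.

**Assumption 5.2 (Growing dimension).** The VAR is stationary and Gaussian, and $\hat\Omega_T$ replaces $\Gamma$ and $\Sigma$ in this formula by their sample analogues. The integers $n$ and $p$ may vary with $T$, subject to $r^2pd^3/T\to0$. The prior $\pi_T$ is a continuously differentiable density on $\mathbb R^d$ that vanishes outside $\mathcal M_\kappa$ and satisfies $\int\|\nabla\pi_T\|=o(\sqrt T)$.

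**Theorem 5.1 (Average Coverage in the SVAR).** *Let the restrictions, the number $H$ and the responses, including their horizons, vary arbitrarily with $T$. Under Assumption 5.1 or Assumption 5.2,*

$$\liminf_{T\to\infty}\int P_\mu\big(\mathcal I(\mu)\subseteq CS_T\big)\,\pi_T(\mu)\,d\mu\ \ge\ 1-\alpha.$$

*If $\mathcal I(\mu)$ is non-empty with prior probability one, the same bound holds for the expected robust credibility of $CS_T$.*

*Proof.* See Appendix B. ∎

Because the sequences are arbitrary, the result is uniform over restrictions and horizons. This uniformity does not follow from almost-everywhere differentiability of the bounds. With complex roots, for example, a response at a horizon much longer than $\sqrt T$ oscillates many times within one standard error of $\mu$. This happens on an open set of parameters.

## 6. Implementation

### 6.1. The mathematical program

Each upper end point of $CS_T$ is the global supremum of $\lambda_h(A,B)$ subject to

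$$BB'=\Sigma,\qquad B\in\mathcal R(\mu),\qquad T(\hat\mu_T-\mu)'\hat\Omega_T^{-1}(\hat\mu_T-\mu)\le r^2.$$

Lower end points are the corresponding infima. This is the baseline program of GMM with the radius (5.1).

### 6.2. Informative Gaussian priors

Large VARs are often estimated with tight Gaussian priors. For these priors, moving the center of the ellipsoid removes the need for any correction to the radius.

Let $\mu\sim N(m_0,V_0)$. Choose an invertible $G$ with $V_0=GG'$ and $V=G\,\mathrm{diag}(\sigma_i^2)\,G'$. Put $\varrho_i=(1+\sigma_i^2)^{-1/2}$ and

$$\tilde\mu=m_0+G\,\mathrm{diag}(\varrho_i)\,G^{-1}(\hat\mu-m_0),\qquad\tilde V=G\,\mathrm{diag}\big(2(1-\varrho_i)\big)\,G'.$$

**Theorem 6.1 (Projection under a Gaussian Prior).** *Under Assumption 3.1 and this prior, for every function $v$ and $r\ge0$,*

$$P\Big(v(\mu)\le\sup\{v(m):\|m-\tilde\mu\|_{\tilde V}\le r\}\Big)\ge\Phi(r).$$

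*Equality holds for every non-constant linear $v$.*

*Proof.* Change coordinates so that $m_0=0$ and $G=I_d$. The pairs $(\mu_i,\tilde\mu_i)$ are independent and bivariate normal, with zero means, unit variances and correlations $\varrho_i$.

Hence $(\mu,\tilde\mu)$ is distributed as two conditionally independent draws from $N(W,\tilde V/2)$, where $W\sim N(0,\mathrm{diag}(\varrho_i))$. Apply Lemma 3.1 with $L=0$. Equality for linear $v$ follows from $\tilde\mu-\mu\sim N(0,\tilde V)$. ∎

The matrix $\tilde V$ is no larger than $V$, and no larger than twice the posterior covariance. The center shrinks by $\varrho_i$, whereas the posterior mean shrinks by $\varrho_i^2$. Like the constrained Bayes estimator of Louis (1984), it reproduces the spread of the prior.

The choice of center matters. Take all $\sigma_i=1$ in the coordinates of the proof. An ellipsoid around the posterior mean needs a radius of order $\sqrt d$ for $v=\|\mu\|$. So does an ellipsoid around $\hat\mu$ for $v=-\|\mu\|$.

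### 6.3. The radius in an example

The labor-market application of GMM has $d=27$, $H=84$ and $1-\alpha=0.68$. The radii are as follows.

| Method | Radius |
|---|---|
| Baseline projection of GMM | 5.5 |
| Formula (5.1), all 84 responses | 2.9 |
| Simulated calibration of GMM, all 84 responses (from their reported level) | 2.3 |
| Formula (5.1), one response | 1.0 |

Formula (5.1) achieves about four fifths of the reduction in radius obtained by simulation. Unlike the simulation, it does not exploit correlation across horizons. In the Gaussian experiment, averaging over a spread of only five standard errors in each direction would add $L/2\approx0.5$.

## 7. Conclusion

Projection is attractive because it asks nothing of the bounds of the identified set. We showed that this generality costs nothing in average coverage: the radius that works for a linear function works for every function, up to a sharp correction for the slope of the prior. The remaining degrees of freedom protect against exceptional parameter values, whose worst-case prior mass is $\exp\{-(2+o(1))r^2\}$.

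A researcher who wants coverage at every parameter value still needs the full radius or further structure. One who accepts average coverage, or expected robust credibility, can use the normal critical value without checking any property of the bounds.

## Appendix A. Proof of Theorem 4.1

Normalize $V=I_d$. Write $\mathsf h(\cdot)$ for differential entropy and $KL$ for relative entropy.

We use the inequality of Talagrand (1996): a law $\rho$ and $N(w,sI_d)$ have a coupling whose mean squared distance is at most $2s\,KL(\rho\,\|\,N(w,sI_d))$. Optimal couplings can be chosen measurably in a parameter (Villani, 2009, Corollary 5.22).

### Part a)

Suppose $\pi(\mathcal B_r(v))>\epsilon$. Choose a bounded measurable $\mathcal B\subseteq\mathcal B_r(v)$ with $\pi(\mathcal B)\ge\epsilon$, and let $\nu=\pi(\cdot\mid\mathcal B)$. This law has bounded support and a bounded density, so all entropies below are finite.

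We will find a point of $\mathcal B$ with coverage at least $1-\alpha$, which is a contradiction. To do so, we construct a second draw from $\nu$ that is close to $\hat\mu$. We then show that it ranks at least as high as $\mu$ with probability bounded away from zero.

**Step 1: A chain of posterior draws.** Fix an integer $J\ge2$ and put $s=1/(2J)$. Start from $\xi_0=\zeta_0\sim\nu$. For $j=1,\dots,J$, let $W_j$ be $\xi_{j-1}$ plus fresh $N(0,sI_d)$ noise. Given $W_j=w$, and independently of all earlier variables, draw $(\xi_j,\xi_j',\zeta_j)$ so that:

1. $(\xi_j',\zeta_j)$ has the conditional law of $(\xi_{j-1},\zeta_{j-1})$ given $W_j=w$;
2. $\xi_j\sim N(w,sI_d)$;
3. $(\xi_j,\xi_j')$ is an optimal coupling for squared distance.

Such a triple is obtained by drawing the coupled pair first and then $\zeta_j$ given $\xi_j'$.

Every $\zeta_j$ has law $\nu$. The sequence $\xi_0,W_1,\xi_1,\dots,W_J,\xi_J$ is a random walk with $2J$ independent $N(0,sI_d)$ steps. Thus $(\xi_0,\xi_J)$ has the law of $(\mu,\hat\mu)$ under the prior $\nu$.

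**Step 2: The distance between $\xi_J$ and $\zeta_J$.** Let $a_i$ be the increase in entropy at step $i$ of the walk. It equals the mutual information between that step's noise and the resulting position. By the data processing inequality, $a_1\ge a_2\ge\dots\ge0$. Put $\Delta=\sum_ia_i=\mathsf h(\xi_J)-\mathsf h(\xi_0)$.

By Bayes' rule,

$$E\,KL\big(\mathrm{law}(\xi_{j-1}\mid W_j)\,\big\|\,N(W_j,sI_d)\big)=\mathsf h(W_j)-\mathsf h(\xi_{j-1})=a_{2j-1}.$$

Talagrand's inequality gives $E\|\xi_j-\xi_j'\|^2\le a_{2j-1}/J$.

The difference $\xi_j'-\zeta_j$ has the law of $\xi_{j-1}-\zeta_{j-1}$. The triangle inequality therefore yields

$$\omega\equiv\big(E\|\xi_J-\zeta_J\|^2\big)^{1/2}\le\sum_{j=1}^J\sqrt{a_{2j-1}/J}\le c_J\sqrt\Delta,\qquad c_J\equiv J^{-1/2}+2^{-1/2}.$$

The last step uses $a_1\le\Delta$, the bound $\sum_{j\ge2}a_{2j-1}\le\Delta/2$ from monotonicity, and the Cauchy–Schwarz inequality.

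Gibbs' inequality gives $\mathsf h(\xi_J)\le-E\log\pi(\xi_J)$. Also, $\mathsf h(\xi_0)=-E\log\pi(\zeta_J)+\log\pi(\mathcal B)$. By Assumption 3.2, $\Delta\le L\omega+\log(1/\epsilon)$. Solving the resulting quadratic inequality gives

$$\omega\le\bar\omega\equiv c_J\sqrt{\log(1/\epsilon)}+c_J^2L.$$

Let $r_0=(1+1/J)\bar\omega$ and $\mathcal G=\{\|\xi_J-\zeta_J\|\le r_0\}$. By Markov's inequality,

$$P(\mathcal G)\ge q\equiv1-(1+1/J)^{-2}.$$

**Step 3: The rank of $\zeta_J$.** Given $W_j$, the variables $v(\zeta_{j-1})$ and $v(\zeta_j)$ have a common conditional law. Let $R_j$ and $R_j'$ be their probability integral transforms under that law, with independent randomization at atoms. Both are uniform given $W_j$. Almost surely, $R_j'>R_j$ implies $v(\zeta_j)\ge v(\zeta_{j-1})$.

Define the *past* at stage $j$ to be $R_j$ and all variables with index below $j$. Define the *future* to be $\xi_j,\xi_j',\zeta_j,R_j'$ and all variables with index above $j$. Past and future are independent given $W_j$.

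Put $\eta=q/(2J)$ and

$$\ell_j=\eta^{-1}\,\mathbf 1\{(R_j'-R_j)\bmod1\in(0,\eta)\}.$$

Then $\ell_j$ has mean one given $W_j$ and the past. It also has mean one given $W_j$ and the future. Define $d\tilde P=\ell_1\cdots\ell_J\,dP$.

Integrate out $\ell_1,\dots,\ell_J$ in that order, conditioning each time on the future. This shows that $\tilde P$ is a probability and that $\tilde P(\mathcal G)=P(\mathcal G)$.

Next, integrate out $\ell_J,\dots,\ell_j$ by conditioning on the past, and then $\ell_1,\dots,\ell_{j-1}$ by conditioning on the future. This shows that $R_j$ is uniform under $\tilde P$.

Under $\tilde P$ we have $R_j'>R_j$ unless $R_j>1-\eta$. Hence

$$\tilde P\big(\mathcal G,\ v(\zeta_J)\ge v(\zeta_0)\big)\ge q-J\eta=q/2.$$

Since $d\tilde P/dP\le\eta^{-J}$, the same event has $P$-probability at least $p_J\equiv\eta^Jq/2$. This number depends only on $J$.

**Step 4: Conclusion.** Let $S(\mu)=\{m:v(m)\ge v(\mu)\}$. On the event of Step 3, $\xi_J\in S(\xi_0)^{r_0}$. So some $\mu\in\mathcal B$ has $P_\mu(\hat\mu\in S(\mu)^{r_0})\ge p_J$.

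By (3.2), coverage at this $\mu$ is at least $1-\alpha$ whenever $r\ge r_0+C$, where $C=\max\{0,z_{1-\alpha}-\Phi^{-1}(p_J)\}$.

Since $c_J\to2^{-1/2}$, we can choose $J$, depending only on $\theta$, so that

$$r_0\le(1+\theta)\Big(\sqrt{\tfrac12\log(1/\epsilon)}+L/2\Big).$$

For the radii in the theorem, this contradicts $\mu\in\mathcal B_r(v)$. ∎

### Part b)

Choose $b>0$ with $\Phi(-b)+e^{-b}<(1-\alpha)/2$. Put $a=2(r+b)$ and $R=d/a$.

Let $\mathcal X$ be a homogeneous Poisson process on $\mathbb R^d$, independent of the data, with one expected point per ball of radius $R$. For $0\le t<R$, a ball of radius $R-t$ has expected count $(1-at/d)^d$. This is at most $e^{-at}$ and converges to $e^{-at}$ as $d\to\infty$.

Let $v=-\mathrm{dist}(\cdot,\mathcal X)$. Coverage occurs exactly when

$$\mathrm{dist}(\hat\mu,\mathcal X)\le\mathrm{dist}(\mu,\mathcal X)+r.\tag{A.1}$$

Fix $\mu$, and let $x_0$ be the point of $\mathcal X$ nearest to it. Consider the event $\mathcal F=\{\|x_0-\mu\|\le R-r-b/a\}$. Its probability tends to $1-\exp(-e^{-ar-b})$, which exceeds $\tfrac12e^{-ar-b}$.

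Given $\mathcal F$, we have $\|x_0-\mu\|=R-O_p(1)$. By (3.4), the probability that $x_0$ itself satisfies $\|\hat\mu-x_0\|\le\|\mu-x_0\|+r$ tends to $\Phi(r-a/2)=\Phi(-b)$.

Any other point that makes (A.1) hold must lie within $R-b/a$ of $\hat\mu$. Given $x_0$, the other points form a Poisson process of the same intensity outside a ball, independent of $\hat\mu$. Such a point therefore exists with probability at most $e^{-b}$.

For large $d$, expected coverage at $\mu$ given $\mathcal F$ is thus below $(1-\alpha)/2$. By Markov's inequality, $\mu\in\mathcal B_r(v)$ with conditional probability at least $1/2$. Its unconditional probability is at least $\tfrac14e^{-ar-b}$.

By stationarity, none of these probabilities depends on $\mu$. Fubini's theorem gives $E\,\pi(\mathcal B_r(v))\ge\tfrac14e^{-ar-b}$, so some realization of $\mathcal X$ satisfies this bound. Finally, $ar=2r^2+2br$. ∎

## Appendix B. Proof of Theorem 5.1

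Here $C$ denotes constants that do not depend on $T$, $n$ or $p$. The radius (5.1) satisfies $1/C\le r\le C\sqrt d$. Probabilities refer to the joint law with $\mu\sim\pi_T$.

**Lemma B.1.** *Let $\pi_T$ be continuously differentiable with $\int\|\nabla\pi_T\|=o(\sqrt T)$. Let $\Omega(\cdot)$ be measurable on $\mathbb R^d$, with eigenvalues in $[1/C,C]$. Let $\sigma_T>0$ satisfy $d/(T\sigma_T^2)\to0$. Suppose there are standard normal vectors $Z$ and $\tilde Z$, with $\mu,Z,\tilde Z$ independent, such that each of*

$$\big\|\sqrt T(\hat\mu_T-\mu)-\Omega(\mu)^{1/2}Z\big\|,\qquad r\big\|\hat\Omega_T-\Omega(\mu)\big\|,\qquad\sqrt d\,\big\|\Omega(\mu+\sigma_T\tilde Z)-\Omega(\mu)\big\|$$

*is $o_p(1/r)$. Then $\liminf_TP(\mathcal I(\mu)\subseteq CS_T)\ge1-\alpha$.*

*Proof.* Put $U=\mu+\sigma_T\tilde Z$, $V_U=\Omega(U)/T$ and $X=\mu+V_U^{1/2}Z$. The matrix square root is Lipschitz on matrices with eigenvalues at least $1/C$, and $\|Z\|=O_p(\sqrt d)$. Hence

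$$\|\hat\mu_T-X\|_{V_U}=o_p(1/r),\qquad\|\hat\Omega_T-\Omega(U)\|=o_p(1/r^2).$$

So there are constants $\eta_T=o(1/r)$ such that, with probability tending to one, the estimated ellipsoid contains $\{m:\|m-X\|_{V_U}\le r-\eta_T\}$. It suffices to study the projection of this smaller ellipsoid.

If $r^2=\chi^2_{d,1-\alpha}$, the smaller ellipsoid contains $\mu$ with probability $1-\alpha-o(1)$. This is because the density of $\|Z\|$ is bounded uniformly in $d$.

Otherwise $r=z_{1-\alpha/(2H)}$. Condition on $U$. Then $X\mid\mu\sim N(\mu,V_U)$, and $\mu$ has density

$$\pi_U(m)\propto\pi_T(m)\exp\{-\|U-m\|^2/(2\sigma_T^2)\}.$$

Introduce the midpoint $W$ as in Theorem 3.1, and let $\varphi$ be the $N(0,V_U/2)$ density. The pair $(\mu,W)$ has density $\pi_U(m)\varphi(w-m)$. Replace it by $\pi_U(w)\varphi(w-m)$, keeping the law of $X$ given $(\mu,W)$. This changes any probability by at most

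$$\iint|\pi_U(m+y)-\pi_U(m)|\,\varphi(y)\,dm\,dy\le\iint|y'\nabla\pi_U(m)|\,\varphi(y)\,dm\,dy\le\frac C{\sqrt T}\int\|\nabla\pi_U\|.$$

By the product rule, the expectation over $U$ of the last integral is at most $\int\|\nabla\pi_T\|+\sqrt d/\sigma_T$. This is $o(\sqrt T)$.

After the replacement, $\mu$ and $X$ are independent $N(W,V_U/2)$ vectors given $W$. Lemma 3.1 with $L=0$ and the union bound give a non-coverage probability of at most $2H\Phi(\eta_T-r)+o(1)$. This equals $\alpha+o(1)$, because $r\eta_T\to0$ implies $\Phi(\eta_T-r)/\Phi(-r)\to1$. ∎

**Proof under Assumption 5.1.** Changing the prior changes average coverage by at most the $L^1$ distance, whatever the restrictions. We may therefore take $\pi$ smooth with compact support in $\mathcal M$. Redefine $\Omega=I_d$ outside a compact neighborhood of that support in $\mathcal M$, and put $\sigma_T=T^{-1/4}$.

For each $\mu$, couple $\sqrt T(\hat\mu_T-\mu)$ with a $N(0,\Omega(\mu))$ vector so as to minimize the expected distance truncated at one. Write that vector as $\Omega(\mu)^{1/2}Z$. Then $Z$ is standard normal and independent of $\mu$. By weak convergence, the minimized distance tends to zero for each $\mu$.

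Since $d$ and $r$ are bounded, dominated convergence gives the first two conditions of Lemma B.1. Continuity of $\Omega$ gives the third. ∎

**Proof under Assumption 5.2.** On $\mathcal M_\kappa$, the spectral matrix $A(z)^{-1}\Sigma(A(z)^{-1})^*$, $|z|=1$, has eigenvalues in $[\kappa^{-3},\kappa^3]$. The covariance matrix of any finite stretch of the process therefore does too.

*The third condition.* Moving $\mu$ by $y$ changes $A(z)$ by at most $\sqrt p\,\|y\|$ for $|z|\le1$. If this quantity is small enough, then $\mu+y\in\mathcal M_{2\kappa}$ and the spectral matrix changes by at most $C\sqrt p\,\|y\|$. It follows that

$$\|\Omega(\mu+y)-\Omega(\mu)\|\le C\sqrt p\,\|y\|.$$

Set $\Omega=I_d$ outside $\mathcal M_{2\kappa}$. Because $r^2pd^3/T\to0$, we can choose $\sigma_T$ with $d/(T\sigma_T^2)\to0$ and $r\sqrt p\,d\,\sigma_T\to0$. This gives the third condition of Lemma B.1.

*A Gaussian coupling.* Fix $\mu\in\mathcal M_\kappa$ and put $u_t=B\varepsilon_t$. Let $F$ stack

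$$F^{(1)}=T^{-1/2}\sum_t\mathrm{vec}(u_tX_t'),\qquad F^{(2)}=T^{-1/2}\sum_t\mathrm{vech}(u_tu_t'-\Sigma).$$

Its covariance is $\Xi=\mathrm{diag}(\Gamma\otimes\Sigma,\ 2D^+(\Sigma\otimes\Sigma)D^{+\prime})$, which has eigenvalues in $[1/C,C]$.

Write the sample as a linear function of a standard normal vector $e$. Each coordinate $F_a$ is $T^{-1/2}$ times the centered inner product of two Gaussian $T$-vectors whose covariance matrices have bounded norm. Hence $F_a=e'N_ae-\mathrm{tr}N_a$, where $N_a$ is symmetric, has rank at most $2T$, and satisfies $\|N_a\|\le C/\sqrt T$.

Put $\tau_{ab}=2e'N_aN_be$. Gaussian integration by parts gives, for smooth test functions $g$,

$$E[F_a\,g(F)]=\sum_bE[\tau_{ab}\,\partial_bg(F)].$$

This says that $E[\tau\mid F]$ is a Stein kernel for $F$. Moreover, $E\tau=\Xi$ and $\mathrm{Var}(\tau_{ab})\le8\|N_aN_b\|_{HS}^2\le C/T$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

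Ledoux, Nourdin and Peccati (2015, Proposition 3.1) show that a centered vector with Stein kernel $\tau_0$ can be coupled to $N(0,I_d)$ with mean squared distance at most $E\|\tau_0-I_d\|_{HS}^2$. Applying this to $\Xi^{-1/2}F$ gives $F^*\sim N(0,\Xi)$ with

$$E\|F-F^*\|^2\le Cd^2/T.$$

*The first two conditions.* Let $\hat\Gamma=T^{-1}\sum_tX_tX_t'$. By the same quadratic-form representation, each entry of $\hat\Gamma$ has variance at most $C/T$. So $\|\hat\Gamma-\Gamma\|=O_p(d/\sqrt T)$. Least squares satisfies

$$\sqrt T\,\mathrm{vec}(\hat A-A)=(\hat\Gamma^{-1}\otimes I_n)F^{(1)},$$

$$\sqrt T\,\mathrm{vech}(\hat\Sigma-\Sigma)=F^{(2)}-\sqrt T\,\mathrm{vech}\big((\hat A-A)\hat\Gamma(\hat A-A)'\big).$$

Define $Z$ by $\Omega(\mu)^{1/2}Z=\mathrm{diag}(\Gamma^{-1}\otimes I_n,\ I)\,F^*$. Then $Z$ is standard normal given $\mu$. Since $\|F\|=O_p(\sqrt d)$, we have, uniformly on $\mathcal M_\kappa$,

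$$\big\|\sqrt T(\hat\mu_T-\mu)-\Omega(\mu)^{1/2}Z\big\|=O_p\big(d^{3/2}/\sqrt T\big),\qquad\big\|\hat\Omega_T-\Omega(\mu)\big\|=O_p\big(d/\sqrt T\big).$$

The first two conditions of Lemma B.1 follow from $r\le C\sqrt d$ and $r^2d^3/T\to0$. ∎

In both settings, the statement on robust credibility follows as in Section 3.4.
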